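# Without Masks or Positional Encodings, Deep Self-attention Can Localize at an Interior Site of a Gaussian Random Walk Exactly When $d\ge4$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Hataya, and Karakida model $T$ tokens as a $d$-dimensional Gaussian random walk. In an approximate one-layer analysis, they find that attention localizes at the middle of the sequence when the query-key eigenspectrum concentrates, a limit that needs $d\to\infty$. We determine how far this requirement can be lowered by transformers of any depth that have no mask and no positional encoding.

Consider the largest expected attention that such a network can place within $k$ positions of a prescribed site $\lfloor\theta T\rfloor$. Here $0<\theta<1$, and $k$ lies between a large constant and a small multiple of $T$. We prove that this optimum is $(k/T)^{\Theta(1)}$ for $d\le3$, $(\log k/\log T)^{\Theta(1)}$ for $d=4$, and $1-k^{2-d/2+o(1)}$ for fixed $d\ge5$. Localization on $o(T)$ tokens around the site is therefore possible exactly when $d\ge4$. When $d\to\infty$ and $\log T=O(d)$, the least attention that must miss a single prescribed site is $(2/3)^{d/2+o(d)}$. Our networks come from universal approximation, and we do not bound their depth.

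## 1 Introduction

A self-attention layer selects tokens by their content. It can still favor particular positions if content drifts along the sequence. Bao, Hataya, and Karakida [1] studied this effect for random-walk tokens with step covariance $\Sigma$, using a piecewise linear softmax and a Gaussian approximation. Their analysis is governed by
$$\xi=\operatorname{tr}(W)/\sqrt{\operatorname{tr}(W^2)},\qquad W=W_{\rm QK}\Sigma .$$
As $|\xi|\to\infty$ at a suitable temperature, their signal propagation probability tends to the indicator of a short interval at the middle of the sequence. Since $|\xi|\le\sqrt d$, this limit requires a diverging embedding dimension.

That analysis concerns one layer, and a deeper network could use far more of the geometry of the tokens. We therefore ask:

- **(Q1)** In which dimensions is localization impossible for *every* network?
- **(Q2)** In the remaining dimensions, how sharp can it be?

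Existing theory leaves both questions open. The deep signal propagation theory of Giorlandino and Goldt [2] concerns random weights and independent token embeddings. Permutation equivariance is a familiar obstruction to representing order [3, 4], but it does not say how much order can be inferred from correlated tokens.

The closest probabilistic work we know is by Goenka, Keevash, and Przybyłowski [5]. They locate the starting point of a lattice walk from its trace with positive probability when $d\ge5$. They prove this impossible when $d\le2$ and leave $d=3,4$ unresolved. In our problem both endpoints are known, and the target is an interior time.

We measure localization by the best attention mass that can be placed near a site (Section 3). We bound this mass for all networks at once (Section 4). We then construct attention rules whose mass has the same form in every dimension, apart from constants in the exponents for $d\le4$ and a logarithmic factor for $d\ge5$ (Section 5). To our knowledge, these are the first bounds for this model that hold at every depth. All proofs are in the appendices.

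## 2 Setup

**Notation.** Intervals of indices contain integers only. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$ unless stated otherwise. For $\nu\ge2$, put
$$p_d(\nu)=\begin{cases}1&d\le3,\\ 1/\log\nu&d=4,\\ \nu^{2-d/2}&d\ge5.\end{cases}$$

**Tokens.** We use the data model of [1] throughout.

**Assumption 1 (Random walk).** The input is $X=[x_1\cdots x_T]\in\mathbb R^{d\times T}$. With $x_0=0$, the steps $z_t=x_t-x_{t-1}$ are independent $\mathcal N(0,\Sigma)$, and $\Sigma$ is positive definite.

**Transformer.** A transformer here is any stack of self-attention layers and token-wise maps with no mask and no positional encoding. Depth, width, heads, skip connections, and normalization are arbitrary. The weights may depend on $T$ and on the target window, but are independent of $X$. As in [1], we examine the attention paid by the last token, in any chosen head and layer.

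## 3 Optimal attention mass

For a permutation $\sigma$, write $X^\sigma=[x_{\sigma(1)}\cdots x_{\sigma(T)}]$.

**Definition 1 (Optimal attention mass).** A measurable map $\alpha$ from inputs to probability vectors on $[1,T]$ is *order-blind* if $\alpha_j(X^\sigma)=\alpha_{\sigma(j)}(X)$ whenever $\sigma(T)=T$. For a site $i$ and an integer $k\ge1$, let
$$\mathcal M(k)=\sup_{\alpha\text{ order-blind}}\ \mathbb E\sum_{|j-i|<k}\alpha_j(X),\qquad D=\min\{i,T-i\}.$$

An order-blind rule sees only $x_T$ and the unordered set of tokens. The class is preserved by invertible linear maps of the tokens, so $\mathcal M$ does not depend on $\Sigma$. We take $\Sigma=I$ when estimating it.

**Lemma 1.** *The last token's attention in any transformer is order-blind. If $d\ge4$, the supremum defining $\mathcal M(k)$ is approached by transformers of embedding dimension $d$.*

**Relation to signal propagation.** The signal propagation probability of [1] is $\rho_j=\mathbb E s_j(X)$, where the indicators $s_j$ have the symmetry in Definition 1. Normalizing $s$ gives an order-blind rule, which we take to be uniform when $s=0$.

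Suppose $k\le D$, and let $u$ and $v$ be the sums of $s_j$ inside and outside the window. The rule misses the window with mass at most $(2k-1-u+v)/(2k-1)$. Taking expectations,
$$\frac1{2k-1}\sum_j\bigl|\rho_j-\mathbf 1_{\{|j-i|<k\}}\bigr|\ \ge\ 1-\mathcal M(k).$$

**Summary.** An upper bound on $\mathcal M$ limits both exact softmax attention and the box-shaped profiles of [1], in every layer. For $d\ge4$, a lower bound on $\mathcal M$ yields a transformer.

## 4 When is localization impossible?

**Theorem 1.** *Under Assumption 1, for $2\le k\le D/25$,*
$$\mathcal M(k)\le\begin{cases}(k/D)^c&d\le3,\\ (\log k/\log D)^c&d=4,\\ 1-c\,k^{2-d/2}&d\ge5.\end{cases}$$

**Reversible loops.** Suppose the walk nearly closes a loop that begins before time $i$ and ends after it. Traversing the loop backwards gives a sequence of comparable likelihood with the same tokens, but puts a different token at site $i$. This is the 2-opt move for traveling salesman tours [6].

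A loop of length about $n$ surrounds $i$ with probability of order $p_d(n)$, the classical intersection rate of random walks [7, 8]. The main work is to show that the losses from different scales multiply. This needs care, because the rule sees the whole token set and can favor candidates that lie on few loops.

> **A1: When is localization impossible?** Let $i=\lfloor\theta T\rfloor$ with $0<\theta<1$.
> - For $d\le3$, every window of $o(T)$ tokens around $i$ receives vanishing attention.
> - For $d=4$, a window of $T^\gamma$ tokens with $\gamma<1$ misses a constant share.
> - For every fixed $d$, a bounded window misses a constant share.

## 5 How sharply can attention localize?

**Attending to a pinch.** We look for a split of the tokens into two parts that approach each other only near one token. The size of one part then reveals that token's position.

Let $\psi(z)=\exp(\|z\|^2/(8d))$, and let $R=R(d)$ be a constant fixed in the proof. A *pinch at a token $y$* is a partition $\{x_0,\dots,x_T\}=P\sqcup Q$ with $x_0\in P$ and $x_T\in Q$ such that
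$$\max\{\|u-y\|,\|v-y\|\}\le R\,\psi(u-v)\qquad\text{for all }u\in P,\ v\in Q. \tag{1}$$
Let $n$ be the largest power of $4$ with $2n\le k$. The *pinch rule* attends uniformly to the tokens that admit a pinch with $i<|P|\le i+n$. If there is none, it attends uniformly to all tokens. This rule is order-blind.

**Theorem 2.** *Under Assumption 1, for each $d\ge4$ there is $k_0$ such that, for $k_0\le k\le D/25$, the pinch rule gives*
$$\mathcal M(k)\ge\begin{cases}(\log k/\log T)^C&d=4,\\ 1-C\,(k/\log k)^{2-d/2}&d\ge5.\end{cases}$$

For $d\le3$, uniform attention already gives $\mathcal M(k)\ge k/T$. Combining these bounds with Theorem 1 gives the three regimes.

**Corollary 1.** *Fix $d$ and $\theta\in(0,1)$. Let $i=\lfloor\theta T\rfloor$, $k=o(T)$, and $T\to\infty$.*

1. *If $d\le3$, then $\mathcal M(k)\to0$.*
2. *If $d=4$, then $\mathcal M(k)\to1$ exactly when $k=T^{1-o(1)}$, and $\mathcal M(k)\to0$ exactly when $k=T^{o(1)}$.*
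3. *If $d\ge5$, then $\mathcal M(k)\to1$ exactly when $k\to\infty$.*

**Large embedding dimension.** The constants above depend on $d$. For a window of one token, we can determine the exponential rate in $d$.

**Theorem 3.** *Fix $\kappa>0$. Under Assumption 1, as $d\to\infty$, uniformly over $3\le T\le e^{\kappa d}$ and $1\le i<T$,*
$$1-\mathcal M(1)=(2/3)^{d/2+o(d)}.$$

Take $d\sim\gamma\log T$. The least missed mass, summed over all sites, then tends to zero if $\gamma>2/\log(3/2)\approx4.93$, and to infinity if $0<\gamma<2/\log(3/2)$.

**Connection to the eigenspectrum.** The criterion of [1] asks for eigenvalues concentrated around a nonzero mean. The last query-key matrix in our proof of Lemma 1 has rank two, and all its eigenvalues are zero. A nonzero spectral mean is thus unnecessary once earlier layers process the tokens.

**Connection to path reconstruction.** Warren and Yor [9] study one-dimensional Brownian motion given its local times. Pemantle, Peres, Pitman, and Yor [10] recover a Brownian endpoint from the radially projected occupation measure when $d\ge3$. In contrast, Theorem 1 shows that interior times of the Gaussian walk remain hidden at $d=3$.

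Trace-preserving transformations and cut edges are both used in [5]. A pinch is a substitute for a cut edge that tolerates unbounded steps and also works at $d=4$. The first-moment argument for Theorem 3 follows the pattern used for hidden Hamiltonian cycles [11] and Gaussian planted matchings [12].

> **A2: How sharply can attention localize?** Around $i=\lfloor\theta T\rfloor$, all but an arbitrarily small share of attention can be placed
> - on $o(T)$ tokens when $d=4$;
> - on a number of tokens independent of $T$ when $d\ge5$.

## 6 Conclusion and limitation

For random-walk tokens, the diverging dimension in [1] can be lowered to four by allowing depth, and it cannot be lowered to three.

This work has three limitations. First, we do not identify the exponents for $d\le4$, and a logarithmic gap remains for $d\ge5$. Second, Lemma 1 uses two-head blocks with biases, and says nothing about depth or trainability. Third, our impossibility results do not cover positional encodings or deep networks with causal masks, since a mask can itself reveal position [13].

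## Appendix A. Helper lemmas

Take $\Sigma=I$ and extend the walk to all $t\in\mathbb Z$ with independent steps. Lemmas 2 and 3 are versions of classical intersection estimates. We prove the forms we need, using the two-parameter martingale method found in [14].

**Lemma 2.** *Let $r\ge1$, $\nu=n/r^2\ge2$, and $w\in\mathbb R^d$. Let $A,B$ be intervals of at most $2n$ integers with $\min B-\max A\ge n$. Put*
$$S=\sum_{a\in A,\,b\in B}e^{-\|x_b-x_a+w\|^2/(2r^2)},\qquad G=\sum_{0\le u,v<n}\Bigl(1+\frac{u+v}{r^2}\Bigr)^{-d/2}.$$
*Then $\mathbb ES^2\le64\,n^2\nu^{-d/2}G$ and $G\asymp n^2\nu^{-d/2}/p_d(\nu)$.*

*Proof.* For $Y\sim\mathcal N(0,\Gamma\otimes I_d)$ and a fixed vector $w'$, Gaussian integration gives
$$\mathbb E\,e^{-\|Y+w'\|^2/(2r^2)}\le\det(I+\Gamma/r^2)^{-d/2}, \tag{2}$$
with equality when $w'=0$.

Take two summands of $S$. Their intervals $(a,b]$ and $(a',b']$ have lengths $L,L'$ and overlap $L_0\ge n$. With $\Delta=|a-a'|+|b-b'|=L+L'-2L_0$, the determinant in (2) is
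$$1+\frac{L+L'}{r^2}+\frac{LL'-L_0^2}{r^4}\ \ge\ \nu\Bigl(1+\frac\Delta{r^2}\Bigr).$$
There are at most $4n^2$ choices of $(a,b)$. For each, the sum of $(1+\Delta/r^2)^{-d/2}$ over $(a',b')$ is at most $16G$ by monotonicity. This proves the first claim.

Since $r\ge1$, comparison with an integral gives
$$G\asymp r^4\int_0^\nu\!\!\int_0^\nu(1+u+v)^{-d/2}\,du\,dv\asymp r^4\nu^{2-d/2}/p_d(\nu).\qquad\blacksquare$$

**Lemma 3.** *Let $r\ge1$, $\ell\ge9r^2$, and $w\in\mathbb R^d$. For any interval $I$ of at most $20\ell$ integers,*
$$\mathbb P\bigl(\exists\,a,b\in I:\ b-a\ge\ell,\ \|x_b-x_a+w\|\le r\bigr)\le C\,p_d(\ell/r^2).$$

*Proof.* Cover $I$ by $O(1)$ blocks of length $n=\lfloor\ell/3\rfloor\ge2r^2$. It suffices to treat one pair of blocks, so let $a=a_0-s$ and $b=b_0+t$, with $0\le s,t<n$ and $b_0-a_0\ge n$. Define $S$ as in Lemma 2 with $A=(a_0-2n,a_0]$ and $B=[b_0,b_0+2n)$, and set
$$S_{s,t}=\mathbb E[S\mid z_u:\ a_0-s<u\le b_0+t].$$
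The left and right steps are independent, so $\max_sS_{s,t}$ is a submartingale in $t$. Two applications of Doob's inequality give $\mathbb E\max_{s,t}S_{s,t}^2\le16\,\mathbb ES^2$.

Suppose $\|x_b-x_a+w\|\le r$. For $0\le u,v<n$, the summand indexed by $(a-u,b+v)$ has conditional expectation
$$\Bigl(1+\frac{u+v}{r^2}\Bigr)^{-d/2}\exp\Bigl(-\frac{\|x_b-x_a+w\|^2}{2(r^2+u+v)}\Bigr).$$
Hence $S_{s,t}\ge e^{-1/2}G$. By Markov's inequality and Lemma 2, the probability is at most $16e\,\mathbb ES^2/G^2\le Cp_d(\ell/r^2)$. ∎

**Lemma 4** ([15, Theorem 1(i)]). *Let $Y_1,Y_2,\dots$ be finitely many centered, jointly Gaussian vectors, each with identity covariance. If their joint covariance is at most $3I$, then for nonnegative measurable $f_m$,*
$$\mathbb E\prod_mf_m(Y_m)\le\prod_m\bigl(\mathbb Ef_m(Y_m)^3\bigr)^{1/3}.$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Every layer commutes with permutations of the tokens, which gives the first statement.

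For the second, we use the universal approximation theorem of [3]. It states that every continuous, compactly supported, permutation-equivariant map $\mathbb R^{d\times T}\to\mathbb R^{d\times T}$ is a limit of transformers in $L^1$ of Lebesgue measure. Their residual blocks have two heads of size one and four ReLU units, with biases.

The supremum $\mathcal M(k)$ is attained by selecting a token with the largest posterior probability of lying in the window, given $x_T$ and the token set. Break ties lexicographically. Let $y_j$ be the token selected when $x_j$ is placed last. Let $e(x)\in\mathbb R^2$ be the unit vector along the first two coordinates of $x$. Since $d\ge4$, we can define
$$f(X)_j=(e(x_j),e(y_j),0,\dots,0)\in\mathbb R^d.$$
This map is defined almost everywhere, and is bounded, measurable, and equivariant.

Approximate $f$ by continuous, compactly supported maps in $L^1$ of the symmetrized law of $X$. Averaging over permutations makes the approximants equivariant without increasing the error. The law of $X$ has a bounded density, so [3] provides transformers $F_l$ with $F_l(X)\to f(X)$ in probability.

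Add an attention layer that pairs coordinates $1,2$ of the key with coordinates $3,4$ of the query, at temperature $\lambda$. On $f(X)$, the last token's logits are $\langle e(x_j),e(y_T)\rangle/\lambda$. The directions $e(x_j)$ are almost surely distinct, so the unique maximum is at $x_j=y_T$. Take $\lambda$ small and then $l$ large. Bounded convergence completes the proof. ∎

### B.2 Proof of Theorem 1

**Reversals.** For $0\le a<b<T$, let $X^{ab}$ be $X$ with the block $x_{a+1},\dots,x_b$ reversed. Define
$$J_{ab}(X)=\exp\bigl(-\tfrac12\|x_b-x_a\|^2-\tfrac12\|x_{b+1}-x_{a+1}\|^2\bigr).$$
The reversal removes two edges of the path and creates two others. The density of $X$ times $J_{ab}$ contains the Gaussian factors of all four edges, so it is invariant under the reversal. Hence, for every $f\ge0$,
$$\mathbb E[J_{ab}(X)f(X)]=\mathbb E[J_{ab}(X)f(X^{ab})]. \tag{3}$$
By (2), with $L=b-a$, we also have $\mathbb EJ_{ab}=((L+1)^2-(L-1)^2)^{-d/2}=(4L)^{-d/2}$.

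**One scale.** Let $2\le n\le D/25$, and put
$$A=i+[-11n,-10n),\qquad B=i+[15n,16n),\qquad N=\sum_{a\in A,\,b\in B}J_{ab}.$$
Then $\mathbb EN\ge cn^{2-d/2}$. Lemma 2 with $r=1$ and $w=0$ gives $\mathbb EN^2\le Cn^{4-d}/p_d(n)$. Set $K=4\mathbb EN^2/\mathbb EN$ and
$$w_{ab}=K^{-1}J_{ab}\,\mathbf 1\{N(X)\le K,\ N(X^{ab})\le K\},\qquad h=\sum_{a\in A,\,b\in B}w_{ab}.$$
We have $0\le h\le1$. The indicator is invariant under the reversal, so (3) also holds with $w_{ab}$ in place of $J_{ab}$. By (3), each of the two truncations removes at most $\mathbb E[N\mathbf 1_{N>K}]\le\mathbb EN^2/K$ from $\mathbb EN$. Therefore
$$\mathbb Eh\ge\frac1K\Bigl(\mathbb EN-\frac{2\,\mathbb EN^2}K\Bigr)=\frac{(\mathbb EN)^2}{8\,\mathbb EN^2}\ge c\,p_d(n). \tag{4}$$

The reversal acts on $(a,b]$ by $t\mapsto a+b+1-t$. We record two consequences.

- **(a)** It maps the window $|t-i|<n$ into $i+(3n,7n)$, and it fixes every position with $|t-i|\ge16n$.
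- **(b)** It maps the positions used by $N$ into $i+([-11n,-9n]\cup[14n,16n])$. Thus $h$ depends only on differences of tokens with $9n\le|t-i|\le16n$.

**Multiplying the scales.** Let $n_m=25^mk$, and let $m_*\ge1$ be maximal with $n_{m_*}\le D$. For $0\le m<m_*$, let $h_m$ be the variable $h$ at scale $n_m$. Fix an order-blind $\alpha$, and write
$$g_m=\sum_{|j-i|<n_m}\alpha_j,\qquad \phi_m=\prod_{m<l<m_*}(1+h_l),\qquad \Pi=\prod_{0\le l<m_*}(1+h_l).$$
Consider a reversal at scale $n_m$. Order-blindness and (a) give $g_m(X^{ab})\le g_{m+1}(X)-g_m(X)$. By (a) and (b), $\phi_m(X^{ab})=\phi_m(X)$. Using (3) for $w_{ab}$ and then $h_m\le1$,
$$\mathbb E[g_mh_m\phi_m]=\sum_{a,b}\mathbb E[w_{ab}\,g_m(X^{ab})\,\phi_m]\le\mathbb E[(g_{m+1}-g_m)\phi_m].$$
That is, $\mathbb E[g_m(1+h_m)\phi_m]\le\mathbb E[g_{m+1}\phi_m]$. Iterating gives $\mathbb E[g_0\Pi]\le\mathbb Eg_{m_*}\le1$. By Cauchy–Schwarz,
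$$(\mathbb Eg_0)^2\le\mathbb E[g_0\Pi]\ \mathbb E[g_0/\Pi]\le\mathbb E\,\Pi^{-1}. \tag{5}$$
The right side no longer involves $\alpha$.

**Decoupling.** By (b), $h_m$ is a function of a standard Gaussian vector $Y_m$ with two parts:

- the steps $z_t$ with $t-i\in(-16n_m,-9n_m]\cup(9n_m,16n_m]$;
- the normalized sum $(x_{i+9n_m}-x_{i-9n_m})/\sqrt{18n_m}$.

The first parts use disjoint steps, so their joint covariance is the identity. The second parts have correlations $5^{-|m-l|}$, so their joint covariance has norm at most $3/2$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence the full covariance has norm at most $5/2$.

Apply Lemma 4, and use $(1+h)^{-3}\le1-h/2$ on $[0,1]$. This gives $\mathbb E\,\Pi^{-1}\le\exp(-\frac16\sum_m\mathbb Eh_m)$. With (4) and (5),
$$\mathcal M(k)\le\exp\Bigl(-c\sum_{0\le m<m_*}p_d(25^mk)\Bigr).$$
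The sum is at least $c\log(D/k)$ for $d\le3$, at least $c\log(\log D/\log k)$ for $d=4$, and at least $k^{2-d/2}$ for $d\ge5$. ∎

### B.3 Proof of Theorem 2

A pair $a<b$ has *length* $L=b-a$, and it *covers* $s$ if $a\le s<b$. Call the pair

- *bad* if $\psi(x_b-x_a)\le L$ or $\operatorname{diam}\{x_a,\dots,x_b\}>L$;
- *deceptive* if $\|x_b-x_a\|\le R\max\{\psi(z_{a+1}),\psi(z_b)\}$.

Bad pairs can destroy a correct pinch, and deceptive pairs can create a misplaced one. The definition of a bad pair does not involve $R$.

**Choice of $R$.** Let $\ell=4^m$ be large, and fix an interval of at most $4\ell$ integers. The pairs of length in $(\ell,4\ell]$ that cover one of its points lie in an interval of at most $12\ell$ integers. The walk there has diameter above $\ell$ with probability $O(\ell^2e^{-c\ell})$. Apply Lemma 3 with $r^2=8d\log(4\ell)$. The probability that one of these pairs is bad is then at most
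$$q_m=C\,p_d(4^m/m).$$
Since $d\ge4$, we have $q_m\to0$, and $q_{m-1}\le C_1q_m$ for some $C_1$. Fix $m_{\rm b}$ so large that this estimate and $4C_1^2q_m\le1$ hold for all $m\ge m_{\rm b}$. Put $R=4^{m_{\rm b}}+1$.

Let $f_m$ be the probability that every point of a given interval of $4^m$ integers is covered by a bad pair with length in $[R,4^m]$. Then $f_{m_{\rm b}}=0$. For an interval of $4^{m+1}$ integers, the corresponding events for its first and last quarters depend on disjoint steps. Thus $f_{m+1}\le f_m^2+q_m$, and induction gives
$$f_{m+1}\le2q_m\qquad(m\ge m_{\rm b}). \tag{6}$$

**A success event.** Write $n=4^{m_0}$ and $m_1=\lceil\log_4T\rceil$. A large $k_0$ makes $m_0$ as large as we need. Define the following events.

- $U_{m_0}$: some $s\in[i,i+n)$ is covered by no bad pair with length in $[R,n]$.
- $E_m$, for $m\ge m_0$: a bad or deceptive pair with length in $(4^m,4^{m+1}]$ covers a point of $[i,i+n]$.
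- $U_{m+1}=U_m\setminus E_m$.

We claim that on $U_{m_1}$ the pinch rule puts all its mass in the window.

First, a pinch of the required size exists. Take $s$ as in $U_{m_0}$, with $P=\{x_0,\dots,x_s\}$ and $y=x_s$. Let $0\le a\le s<b\le T$. If $L=b-a\ge R$, the pair is not bad, so both distances to $y$ are at most $L<\psi(x_b-x_a)$. If $L<R$, the pair $(a,a+R)$ covers $s$ and is not bad, so both distances are at most $R$. This proves (1).

Second, take any pinch at a token $x_j$ with $i<|P|\le i+n$.

- Let $a+1$ be the smallest index in $Q$. Then $a<i+n$, and (1) gives $\|x_j-x_a\|\le R\psi(z_{a+1})$. If $j\ge i+2n$, the pair $(a,j)$ is deceptive, has length above $n$, and covers $i+n$.
- Let $b-1$ be the largest index in $P$. Then $b>i$, and (1) gives $\|x_b-x_j\|\le R\psi(z_b)$. If $j\le i-2n$, the pair $(j,b)$ is deceptive, has length above $n$, and covers $i$.

Both cases are excluded on $U_{m_1}$. Hence $|j-i|<2n\le k$, and $\mathcal M(k)\ge\mathbb P(U_{m_1})$.

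**The case $d\ge5$.** Note that $\mathbb E\psi(z_1)^{2d}<\infty$. Given either end step, $x_b-x_a$ has density at most $(L-1)^{-d/2}$. So, in every dimension, a fixed pair is deceptive with probability $O(L^{-d/2})$.

The event $E_m$ involves $O(4^{2m})$ pairs, so $\mathbb P(E_m)\le Cq_m$ when $d\ge5$. By (6),
$$1-\mathbb P(U_{m_1})\le2q_{m_0-1}+C\sum_{m\ge m_0}q_m\le C(k/\log k)^{2-d/2}.$$

**The case $d=4$.** Here $\sum q_m$ diverges, so we use approximate independence between scales. Let $m'=m-\lceil\sqrt m\rceil$. Write $u_m=\mathbb P(U_m)$, with $u_m=1$ for $m<m_0$. We claim that
$$u_m-u_{m+1}\le\frac{C_2}m\,u_{m'}+Cm^24^{-\sqrt m}\qquad(m\ge m_0). \tag{7}$$

Put $\ell=4^m$. The pairs in $E_m$ lie in an interval of at most $9\ell$ integers. Except with probability $O(1/\ell)$, the walk there has diameter at most $\ell$, and all its steps satisfy $\psi(z_t)\le\ell^{1/4}$. The second statement uses $\mathbb E\psi(z_1)^8<\infty$. Outside this exceptional event, every pair witnessing $E_m$ satisfies
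$$\|x_b-x_a\|\le R\ell^{1/4}. \tag{8}$$
If $m'<m_0$, Lemma 3 now proves (7).

Suppose $m'\ge m_0$. Then $U_m\subset U_{m'}$, and $U_{m'}$ depends only on the steps inside $Z=[i-2\cdot4^{m'},\,i+2\cdot4^{m'}]$. Among the pairs in $E_m$, there are $O(4^{m+m'})$ with an endpoint in $Z$. Each is bad or deceptive with probability $O(m^24^{-2m})$. Together they contribute $O(m^24^{-\sqrt m})$.

Every other pair spans all of $Z$. Condition on the steps inside $Z$ and delete them from the walk. Their sum becomes a fixed shift $w$, and each pair keeps length at least $\ell/2$. Lemma 3 bounds the conditional probability that one of these pairs satisfies (8) by $C_2/m$, uniformly in $w$. This proves (7).

By (6), $u_{m_0}\ge1-C/m_0$. We show by induction that
$$u_{m+1}\ge(1-3C_2/m)\,u_m\qquad(m\ge m_0).$$
For large $m_0$, the earlier cases give $u_m\ge\frac12m^{-6C_2}$. They also give $u_{m'}\le2u_m$, because these two numbers differ by $O(\sqrt m)$ factors, each equal to $1-O(1/m)$. The first term of (7) is therefore at most $2C_2u_m/m$, and the second is at most $C_2u_m/m$. This closes the induction.

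Finally, $T\ge50k$ implies $\sum_{m_0\le m<m_1}1/m\le C\log(\log T/\log k)$. Hence $u_{m_1}\ge(\log k/\log T)^C$. ∎

### B.4 Proof of Theorem 3

Constants in this proof depend only on $\kappa$.

**Lower bound on the missed mass.** Choose two adjacent positions in $[1,T-1]$, one of them $i$, and let $\tau$ swap them. Order-blindness gives $\alpha_i(X)+\alpha_i(X^\tau)\le1$. With $\pi$ the density of $X$, it follows that
$$1-\mathbb E\alpha_i\ge\frac12\int\min\{\pi(X),\pi(X^\tau)\}\,dX.$$
In each coordinate, the swap replaces three steps $(u,v,w)$ by $(u+v,-v,v+w)$. Let $\pi_0,\pi_1$ be the two resulting densities on $\mathbb R^3$. Chernoff's theorem [16] states that
$$\int\min\{\pi_0^{\otimes d},\pi_1^{\otimes d}\}=\Bigl(\min_{0\le s\le1}\int\pi_0^s\pi_1^{1-s}\Bigr)^{d+o(d)}.$$
By symmetry and convexity, the minimum is at $s=1/2$. Its value is $\det((I+B^\top B)/2)^{-1/2}=(3/2)^{-1/2}$, where $B$ is the matrix of the change of steps.

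**Upper bound on the missed mass.** By chi-square tail bounds, there are constants $K_1,K$ such that the following holds with probability at least $1-e^{-d}$:

- every step has $\|z_t\|^2\le K_1d$;
- every pair in $[0,T]$ with $b-a>K$ has $\|x_b-x_a\|^2>K_1d$.

Call an ordering of the tokens from $x_0$ to $x_T$ *admissible* if all its squared steps are at most $K_1d$. Choose an admissible ordering with the smallest sum of squared steps, and attend to its $i$-th token. If there is none, attend uniformly. This rule is order-blind. On the event above, the true ordering is admissible, and the chosen permutation satisfies $|\sigma(t)-\sigma(t-1)|\le K$.

Call $t$ a *separator* if $\sigma(t)=t$ and $\sigma([0,t])=[0,t]$. Suppose $\sigma(i)\ne i$. Let $a<i<b$ be the nearest separators, and put $n=b-a$. Replacing $\sigma$ by the identity on $[a,b]$ keeps it admissible. Hence $\sigma$ costs no more than the identity on this block.

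Now fix such a block and permutation, and let the $n\times n$ matrix $B$ express its steps through the true steps. The rows of $B$ and $B^{-1}$ are signed indicators of intervals, so $|\det B|=1$. Apply Markov's inequality to the exponential of one quarter of the saving in cost. The probability that the permutation costs no more than the identity is at most $\delta^{-d/2}$, where
$$\delta=\det\frac{I+B^\top B}2=\prod_j\frac{s_j+s_j^{-1}}2$$
and the $s_j$ are the singular values of $B$.

Let $\beta,\beta'\ge1$ be the total lengths of the backward jumps of $\sigma$ and $\sigma^{-1}$ on the block. Then $\|B\|_F^2=n+2\beta$ and $\|B^{-1}\|_F^2=n+2\beta'$. An index outside the closed spans of all backward jumps is a separator, so $n-1\le2\beta$. We bound $\delta$ in two ways.

1. If $\beta=1$, the block is the adjacent swap and $\delta=3/2$. Otherwise,
$$\delta^2=\prod_j\Bigl(1+\tfrac14(s_j-s_j^{-1})^2\Bigr)\ge1+\frac{\beta+\beta'}2\ge\frac52.$$
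So $\delta\ge3/2$ in every case.

2. The absolute row and column sums of $B$ are at most $2K$, so $s_j\le2K$. On $(0,2K]$,
$$\log\frac{s+s^{-1}}2\ge c\,(s^2-1-2\log s).$$
Indeed, both functions are positive except for a double zero at $1$, and both have order $\log(1/s)$ near $0$. Summing over $j$ gives $\log\delta\ge2c\beta\ge c(n-1)$.

For each $n$, there are at most $n(2K)^n$ choices of block and permutation. For large $d$, we conclude that
$$1-\mathcal M(1)\le e^{-d}+\sum_{n\ge3}n(2K)^n\max\{3/2,\ e^{c(n-1)}\}^{-d/2}\le C\,(2/3)^{d/2}.\qquad\blacksquare$$
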